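\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[Worst-case cost of small-probability estimation]{Worst-case cost of small-probability estimation in monokinetic shielding: a phase transition, and a square-root law in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shielding study asks for the small probability $p$ that an absorbed Markov chain of collisions reaches a detector. We study the worst-case cost of estimating $p$ with a fixed relative accuracy, over all methods that learn the shield through local queries. The particle is monokinetic and scatters isotropically in dimension two or three. The detector is a unit cube, and the collision, scattering and absorption rates are arbitrary measurable functions between fixed positive bounds. Let $\lambda_-$ be the smallest admissible collision rate and $\kappa$ the attenuation rate of the most opaque admissible material. If $\lambda_-\ge\kappa$, the cost is polynomial in $\log(1/p)$. If $\lambda_-<\kappa$, the optimal cost for a point source is $p^{-(1-\lambda_-/\kappa)}$, up to logarithmic factors. In the plane, for a source spread uniformly over a unit square, it is the square root of this quantity. The optimal methods use no importance function. The lower bounds also apply to the interacting-particle method with Hastings-Metropolis moves on trajectories of Bachoc, Bachouch and Len\^otre.
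\end{abstract}

\maketitle

\section{Introduction}

A radiation shield is built so that almost no particle crosses it, and a shielding study has to quantify how many still do. In a Monte Carlo code, the successive collisions of a particle form a Markov chain that is eventually absorbed. The quantity of interest is the probability $p$ that this chain visits a detector. Plain simulation needs about $1/p$ trajectories, which is out of reach for the attenuations met in practice.

Splitting \cite{KH} reduces this cost when a good importance function is available, and \cite{DD} gives conditions on that function for asymptotic optimality. Adaptive versions place the levels automatically \cite{GHM}, and their fluctuations have been described for a fixed event and a large population \cite{CG,CDGR}. Other methods control the population in each bin of a partition of the state space \cite{HK,CL,WAS}. Bachoc, Bachouch and Len\^otre \cite{BBL} proposed to evaluate the density of a whole trajectory, and to move trajectories by the Hastings-Metropolis algorithm within the method of \cite{GHM}. They obtained large gains, in particular on a planar shield made of ``water'' and ``poison''. They also saw the acceptance rate deteriorate near the rare event, and suggested looking for better perturbations and objective functions.

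A more basic question lies behind these suggestions. How cheap can a method be, if it must be reliable for every arrangement of the materials? The complexity results that we know of concern other problems, such as the leading eigenvalue of the transport equation \cite{CHKW} or very small hitting probabilities on an explicitly given finite graph \cite{CGNPY}. Streaming through ducts is a familiar source of variance (see \cite{RLMZ} for a recent analysis), but we know of no earlier result on the cost that it imposes on all methods.

We answer this question for monokinetic transport with isotropic scattering, when the rates lie between positive bounds and the shield is accessed through local queries. Our first result is a phase transition, in dimension two and three. It compares the smallest collision rate $\lambda_-$ with the attenuation rate $\kappa$ of the most opaque material. If $\lambda_-\ge\kappa$, every geometry can be handled at a cost polynomial in $\log(1/p)$. If $\lambda_-<\kappa$, exponentially thin ducts matter, and the optimal worst-case cost for a point source is $p^{-(1-\lambda_-/\kappa)}$ up to logarithms.

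Our second result, which is the main one, is that in the plane this exponent is exactly halved when the source is spread over a unit square. The lines that run through a duct of width $w$ have measure about $w^2$, whereas a random point falls in the duct with probability about $w$. One should therefore look for ducts from points, and then follow them. The difficulty is that a measurable shield may contain huge families of overlapping, partly blocked or bent ducts, at all scales. We construct a sampler of lines that finds them at polylogarithmic cost per draw, and an interacting-particle method that assembles the sampled lines into trajectories.

Several ingredients are borrowed. Our first algorithm is a variant of the weighted ensemble method \cite{HK}. Our second-moment bound is close in spirit to the analysis of conditional particle filters in \cite{ALV}. Multiscale and sublinear searches for segments in noisy images appear in \cite{ADH,HNAGB}; the background there is random noise, while here it is arbitrary. We control our search by the classical smoothing property of the X-ray transform \cite{Nat} and an angular decomposition as in \cite{Cor}. Estimators built on crossings of beams are used in computer graphics \cite{JNSJ}.

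We first describe the model and state the results (Section \ref{s:model}). We then establish estimates on the chain of collisions (Section \ref{s:est}) and treat a general source (Section \ref{s:cells}). The sampler of lines and the planar method follow (Sections \ref{s:sampler} and \ref{s:lines}). Finally, we prove the lower bounds and discuss their consequences (Section \ref{s:lower}).

\section{The Cost of Small Probability Estimation in a Shield}\label{s:model}

\subsection{The monokinetic particle model}

Let $d\in\{2,3\}$. Fix constants $0<\lambda_-\le\lambda_+$, $0<P_-<1$ and $0<\sigma_-\le(1-P_-)\lambda_-$. A \emph{shield} is a pair of Borel functions on $\R^d$, the collision rate $\lambda$ and the scattering rate $\sigma$, such that
\begin{equation}\label{e:class}
\lambda_-\le\lambda\le\lambda_+,\qquad \sigma_-\le\sigma\le(1-P_-)\lambda .
\end{equation}
Let $\tau(x,y)$ be the integral of $\lambda$ along the segment $[x,y]$, and let
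\[
T(x,y)=\frac{e^{-\tau(x,y)}}{|\mathbb{S}^{d-1}|\,|x-y|^{d-1}} .
\]
A particle emitted at $x$ makes its next collision at a point $y$ with density $T(x,y)\lambda(y)$. It is then emitted again from $y$ with probability $\sigma(y)/\lambda(y)$, and absorbed otherwise. This is the exponential-flight model of \cite{BBL}, with an arbitrary geometry and without the enclosing box.

The \emph{cells} are the cubes $k+[-\frac12,\frac12)^d$, which we identify with their centers $k\in\mathbb{Z}^d$. The particle is first emitted from a point with law $\mu$, carried by the cell $0$. We speak of the \emph{point source} if $\mu=\delta_0$, and of the \emph{extended source} if $\mu$ is uniform on the cell $0$. The detector is a cell $D\ne0$, and $p$ is the probability of at least one collision in $D$.

A \emph{method} is a randomized algorithm. It is given the constants in \eqref{e:class}, the source (which it can sample), the detector, and numbers $\varepsilon,p_0\in(0,\frac12]$. It learns the shield by queries, each of which returns $(\lambda(x),\sigma(x))$ at a point $x$ of its choice. Richer queries are allowed in Section \ref{s:lower}. Its \emph{cost} is the expected number of queries, random draws and elementary operations on real numbers. It is \emph{accurate} if its output $\hat p$ satisfies
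\[
\P(|\hat p-p|\le\varepsilon p)\ge 3/4
\]
for every shield and every detector such that $p\ge p_0$.

The letters $C,c$ denote positive constants that depend only on $d$ and on the constants in \eqref{e:class}. We set $\Lambda=\log(1/(\varepsilon p_0))$, and we write $a\lesssim b$ for $a\le C\Lambda^Cb$.

\subsection{Statement of the results}

Let $\omega$ be uniform on the unit sphere, and let $\kappa\in(0,\lambda_+)$ be the unique solution of
\begin{equation}\label{e:kappa}
\sigma_-\,\E\big[(\lambda_+-\kappa\omega_1)^{-1}\big]=1 .
\end{equation}
Thus $\kappa=\sqrt{\lambda_+^2-\sigma_-^2}$ if $d=2$, and $\kappa=\sigma_-\operatorname{artanh}(\kappa/\lambda_+)$ if $d=3$. This is the classical attenuation rate of the homogeneous material $(\lambda_+,\sigma_-)$. Set
\[
\theta=\min(1,\lambda_-/\kappa),\qquad \alpha=\frac{1-\theta}{2}.
\]

\begin{theorem}[Phase transition]\label{t:point}
Let $d\in\{2,3\}$.
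\begin{enumerate}
\item[(i)] For every source, there is an accurate method with cost $\lesssim\varepsilon^{-2}p_0^{-2\alpha}$.
\item[(ii)] Suppose that $\lambda_-<\kappa$ and $p_0\le c$. For the point source, every accurate method makes on average at least $c(\log 1/p_0)^{-C}p_0^{-2\alpha}$ queries, for some shield and detector with $p\ge p_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Square-root law]\label{t:ext}
Consider the extended source.
\begin{enumerate}
\item[(i)] If $d=2$, there is an accurate method with cost $\lesssim\varepsilon^{-3}p_0^{-\alpha}$.
\item[(ii)] Suppose that $d\in\{2,3\}$, $\lambda_-<\kappa$ and $p_0\le c$. Every accurate method makes on average at least $c(\log 1/p_0)^{-C}p_0^{-\alpha}$ queries, for some shield and detector with $p\ge p_0$.
\end{enumerate}
\end{theorem}

A valid $p_0$ is always available, because $p\ge c|D|^{-d/2}e^{-\kappa|D|}$ for every shield (Lemma \ref{l:green}).

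The powers of $p_0$ are due to fine geometric detail. For $K\ge1$, say that a shield is \emph{$K$-regular} if
\[
|\tau(x,y)-\tau(x',y')|\le K(1+|x-y|)\sqrt w\quad\text{whenever } |x-x'|,|y-y'|\le w\le1 .
\]
This holds for some $K$ if $\lambda$ is Lipschitz. It also holds if $\lambda$ is piecewise constant with finitely many spherical interfaces, as in \cite{BBL}, because a line meets the $w$-neighborhood of a sphere of radius $r$ along a length at most $C\sqrt{(1+r)w}$.

\begin{proposition}\label{p:regular}
Let $d\in\{2,3\}$ and let $K$ be given. For every source, whatever the sign of $\kappa-\lambda_-$, there is a method that is accurate on $K$-regular shields and has cost at most $C(K\Lambda)^C\varepsilon^{-2}$.
\end{proposition}

\section{Estimates on the Markov Chain of Collisions}\label{s:est}

\subsection{Truncation}

Let $n_0=\lceil C_0\Lambda\rceil$, $R=\lceil C_1\Lambda\rceil$ and $\Omega=[-R-\frac12,R+\frac12)^d$. The probability of more than $n_0$ collisions is at most $(1-P_-)^{n_0}$. Given the past, the length of a flight is dominated by an exponential variable of rate $\lambda_-$. Hence the first $n_0$ flights have total length above $R$ with probability at most $2^{n_0}e^{-\lambda_-R/2}$. We choose $C_0$, and then $C_1$, so that both bounds are at most $\varepsilon p_0/16$.

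Let $p'$ be the probability of reaching $D$ in at most $n_0$ collisions, all of them in $\Omega$. If $p\ge p_0$, then
\begin{equation}\label{e:trunc}
(1-\varepsilon/8)p\le p'\le p ,
\end{equation}
and in particular $D\subset\Omega$. The number of cells of $\Omega$ is $\lesssim1$, so sums over these cells may be replaced by maxima.

\subsection{The Green function}

We view $T$ as an integral operator, and $\sigma$ as a multiplication operator. Let $G=\sum_{n\ge0}(T\sigma)^nT$, whose kernel is symmetric. Since $\int T(x,y)\lambda(y)\,dy=1$, we have
\begin{equation}\label{e:geom}
(T\sigma)^nT1\le(1-P_-)^n/\lambda_- .
\end{equation}
For a probability measure $\mu$ and a cell $k$, put
\[
g(\mu,k)=\max(p_0,\ \mu G\one_k).
\]
A cell in the first argument stands for the uniform law on that cell. Then $p_0\le g\le C$ and $g(i,j)=g(j,i)$. Keeping only the first term of $G$ shows that $g(\mu,j)\ge c$ when $\mu$ is carried by a cell $i$ with $|i-j|\le10$.

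\begin{lemma}\label{l:green}
The following hold for every shield.
\begin{enumerate}
\item[(a)] $g(\mu,j)\,g(j,k)\lesssim g(\mu,k)$ for every probability measure $\mu$ and all cells $j,k$.
\item[(b)] If $\mu$ is the source, then $\mu G\one_D\le Cp$. Thus $g(\mu,D)\le Cp$ if $p\ge p_0$.
\item[(c)] $G\one_k(x)\ge c(1+|x-k|)^{-d/2}e^{-\kappa|x-k|}$ for all $x$ and $k$.
\end{enumerate}
Moreover, $p\le Ce^{-\kappa|D|}$ for the homogeneous shield $(\lambda_+,\sigma_-)$.
\end{lemma}

\begin{proof}
(a) We have $\sigma(y)T(y,y')\sigma(y')\ge c$ for $y,y'\in j$. Therefore
\[
(\mu G\one_j)\int_jG\one_k\le C\mu G\sigma T\sigma G\one_k=C\sum_{n\ge2}(n-1)\,\mu(T\sigma)^nT\one_k .
\]
The terms with $n\le n_0$ contribute at most $Cn_0\,\mu G\one_k$. By \eqref{e:geom}, the others contribute at most $Cn_0p_0$. If one of the two factors in (a) equals $p_0$, the claim follows from $g\le C$.

(b) The mean number of collisions in $D$ is at least $\lambda_-\mu G\one_D$. By the Markov property it is at most $p/P_-$.

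(c) The kernel $G$ decreases with $\lambda$ and increases with $\sigma$, so we may take the homogeneous shield. Let $S_n$ be the random walk from $0$ with step density $\lambda_+T(0,\cdot)$, and let $q=\sigma_-/\lambda_+$. Then
\[
G\one_k(x)=\sigma_-^{-1}\sum_{n\ge1}q^n\,\P(x+S_n\in k).
\]
Write $k-x=r\mathbf e$ with $|\mathbf e|=1$. By \eqref{e:kappa}, the factor $qe^{\kappa\mathbf e\cdot S_1}$ has mean one, so it defines a tilted walk with law $\tilde\P$. The tilted steps have a density, a finite covariance, and mean $m\mathbf e$ with $m>0$. We get
\[
q^n\,\P(x+S_n\in k)\ge e^{-\kappa(r+1/2)}\,\tilde\P(|S_n-r\mathbf e|<1/2).
\]
Stone's local limit theorem \cite{Stone} states that, for such a walk and a fixed cube $B$,
\[
n^{d/2}\,\tilde\P(S_n\in y+B)-|B|\,\phi\big((y-nm\mathbf e)/\sqrt n\big)\to0
\]
uniformly in $y$, where $\phi$ is the centered Gaussian density with the covariance of a step. Taking $n=\lceil r/m\rceil$ gives (c) for $r\ge C$, uniformly in $\mathbf e$ by rotation invariance. For $r\le C$, the term $n=1$ suffices.

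For the last claim, take $\mathbf e=D/|D|$ and let $N$ be the first time at which the walk, shifted to start from the source, lies in $D$. Then
\[
p=\E[q^{N-1};N<\infty]=q^{-1}\tilde\E[e^{-\kappa\mathbf e\cdot S_N};N<\infty]\le Ce^{-\kappa|D|}.\qedhere
\]
\end{proof}

From now until the end of Section \ref{s:lines}, we assume that $p\ge p_0$. By (a) and symmetry, moving $i$ or $j$ by a distance at most $10$ changes $g(i,j)$ by a factor $\lesssim1$. Since $\tau(x,y)\ge\theta\kappa|x-y|$, part (c) gives
\begin{equation}\label{e:H}
e^{-\tau(x,y)}\lesssim g(i,j)^\theta\qquad\text{for cells } i,j\subset\Omega\text{ and } x\in i,\ y\in j .
\end{equation}

The next lemma extends this bound from one flight to any number of flights. For a cell $k\subset\Omega$, let
\[
u_k=\sum_{n\ge0}(T\sigma\one_\Omega)^nT\one_k,\qquad v_k=\one_k+\sigma\one_\Omega u_k .
\]
Then $u_k=Tv_k$, both functions are bounded by $C$, and for every cell $j$
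\begin{equation}\label{e:L1}
\int_j(u_k+v_k)\le Cg(j,k).
\end{equation}
We write $|f|_j$ for the supremum of $f$ on the cell $j$.

\begin{lemma}\label{l:sup}
For cells $i,k\subset\Omega$, we have $|u_k|_i+|v_k|_i\lesssim g(i,k)^\theta$.
\end{lemma}

\begin{proof}
Let $B=\max_{i\subset\Omega}|u_k|_i/g(i,k)^\theta$, which is finite. Then $|v_k|_j\le C(1+B)g(j,k)^\theta$ for every cell $j$. For $x\in i$, we split the integral $u_k(x)=\int T(x,y)v_k(y)\,dy$ at $|x-y|=\rho$, where $\rho\le1$.

By \eqref{e:H}, \eqref{e:L1}, $g\le C$ and Lemma \ref{l:green}(a), the far part is
\[
\lesssim\rho^{1-d}\sum_{j\subset\Omega}g(i,j)^\theta g(j,k)\lesssim\rho^{1-d}g(i,k)^\theta .
\]
The near part involves only $i$ and its neighbors, and $T(x,\cdot)$ has mass at most $\rho$ on the ball of radius $\rho$. This part is thus $\lesssim\rho(1+B)g(i,k)^\theta$. Hence $B\le A\rho^{1-d}+A\rho(1+B)$ with $1\le A\lesssim1$. The choice $\rho=1/(2A)$ gives $B\lesssim1$.
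\end{proof}

\subsection{Tools for the particle methods}\label{s:tools}

We estimate attenuations by ratio tracking \cite{NSJ}. For $x,y$ in the closure of $\Omega$, draw a Poisson process $(x_l)$ of rate $\varrho=\lambda_++\lambda_+^2\operatorname{diam}\Omega$ on $[x,y]$, and set $\Theta(x,y)=\prod_l(1-\lambda(x_l)/\varrho)$. This costs $\lesssim1$, and the exponential formula for Poisson processes gives
\begin{equation}\label{e:ratio}
0\le\Theta\le1,\qquad\E\Theta=e^{-\tau},\qquad\E\Theta^2=e^{-2\tau+\int_{[x,y]}\lambda^2/\varrho}\le3e^{-2\tau}.
\end{equation}
Every occurrence of $\Theta$ below is a fresh independent copy.

Next, let $(\xi_n)$ be random measures, each with bounded mass, adapted to a filtration $(\mathcal F_n)$, with $\xi_0$ deterministic. Test functions are bounded, measurable and nonnegative. Let $N_n(f)$ be the smallest constant such that
\[
\E[\xi_n(h)\xi_n(f)]\le N_n(f)\,\E\xi_n(h)\quad\text{for all test functions } h .
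\]

\begin{lemma}\label{l:moment}
Let $Q=\int Q_a\,\pi(da)$ be an integral of nonnegative kernels, with $Q1$ and each $Q_a1$ bounded. Suppose that $\E[\xi_{n+1}(f)\mid\mathcal F_n]=\xi_n(Qf)$ and
\[
\operatorname{Cov}\big(\xi_{n+1}(h),\xi_{n+1}(f)\mid\mathcal F_n\big)\le\int\xi_n(Q_ah)\,\xi_n(\Gamma_a)\,b_a(f)\,\pi(da)
\]
for all $n,f,h$, with deterministic test functions $\Gamma_a$ and numbers $b_a(f)\ge0$. Then
\[
N_n(f)\le\xi_0(Q^nf)+\sum_{r=0}^{n-1}\sup_a\,b_a(Q^{n-1-r}f)\,N_r(\Gamma_a).
\]
\end{lemma}

\begin{proof}
By conditioning on $\mathcal F_n$,
\begin{align*}
\E[\xi_{n+1}(h)\xi_{n+1}(f)]&\le\E[\xi_n(Qh)\xi_n(Qf)]+\int b_a(f)\,\E[\xi_n(Q_ah)\xi_n(\Gamma_a)]\,\pi(da)\\
&\le\Big(N_n(Qf)+\sup_ab_a(f)N_n(\Gamma_a)\Big)\,\E\xi_{n+1}(h).
\end{align*}
We iterate this bound and use $N_0(f)\le\xi_0(f)$.
\end{proof}

In both methods below, $\xi_{n+1}$ is a sum of conditionally independent draws, each producing at most one atom $W\delta_z$. The conditional covariance is then at most the sum over the draws of $\E[W^2h(z)f(z)\mid\mathcal F_n]$.

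Finally, it is enough to produce a random variable $Z$ with
\begin{equation}\label{e:goal}
(1-\varepsilon/2)p\le\E Z\le p,\qquad\E Z^2\lesssim p^2 .
\end{equation}
Indeed, an average of $\lesssim\varepsilon^{-2}$ independent copies then has standard deviation at most $\varepsilon p/8$. By Chebyshev's inequality, it lies within $\varepsilon p$ of $p$ with probability at least $0.9$.

\section{An Interacting-Particle Method for a General Source}\label{s:cells}

Let $\Delta=\operatorname{diam}\Omega$, and let $\tilde\sigma$ be equal to $\lambda$ on $D$ and to $\sigma$ elsewhere. The following algorithm has one parameter, the number $M$ of draws per cell.

\begin{algorithm}\label{a:cells}
~
\begin{itemize}
\item Set $\xi_0=\mu$.
\item For $n=0,\dots,n_0-1$, start from $\xi_{n+1}=0$. For each cell $i\subset\Omega$ with $i\ne D$ and $\xi_n(i)>0$, repeat $M$ times:
\begin{itemize}
\item Draw $x$ from the normalized restriction of $\xi_n$ to $i$.
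\item Draw a uniform direction $\omega$ and a uniform length $r\in[0,\Delta]$. Set $y=x+r\omega$.
\item If $y\in\Omega$, add to $\xi_{n+1}$ an atom at $y$ with weight $\xi_n(i)\,\Delta\,\tilde\sigma(y)\Theta(x,y)/M$.
\end{itemize}
\item Return $Z=\sum_{n=1}^{n_0}\xi_n(D)$.
\end{itemize}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{t:point}(i)]
In polar coordinates, we see that $\E[\xi_{n+1}(f)\mid\mathcal F_n]=\xi_n(Qf)$ with $Qf=\one_{\Omega\setminus D}\,T(\tilde\sigma\one_\Omega f)$. Hence $\E Z=p'$. By \eqref{e:ratio} and \eqref{e:H}, Lemma \ref{l:moment} applies with the cells $i$ as labels, $\pi$ the counting measure, and
\[
Q_i=\one_iQ,\qquad\Gamma_i=\one_i,\qquad b_i(f)\lesssim M^{-1}\max_jg(i,j)^\theta|f|_j .
\]
For $r\ge1$ we have $Q^r\one_k\le\lambda_+u_k$. Thus, for all $r\ge0$, we have $\xi_0(Q^r\one_k)\le C_2\,g(\mu,k)$ and, by Lemma \ref{l:sup}, $|Q^r\one_k|_j\lesssim g(j,k)^\theta$. Lemma \ref{l:green}(a) and $g\ge p_0$ now yield
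\[
b_i(Q^r\one_k)\lesssim M^{-1}g(i,k)^\theta\le M^{-1}p_0^{-2\alpha}g(i,k).
\]

We claim that $N_n(\one_k)\le2C_2\,g(\mu,k)$ for all $n\le n_0$ and $k\subset\Omega$. If this holds at all earlier times, Lemmas \ref{l:moment} and \ref{l:green}(a) give
\[
N_n(\one_k)\le C_2\,g(\mu,k)+2C_2\,AM^{-1}p_0^{-2\alpha}g(\mu,k),
\]
where $A\lesssim1$ depends neither on $n$ nor on $M$. The claim follows for $M=\lceil2Ap_0^{-2\alpha}\rceil$.

By Lemma \ref{l:green}(b), we obtain $\E\xi_n(D)^2\le N_n(\one_D)\,p\le Cp^2$. Together with \eqref{e:trunc} and Minkowski's inequality, this proves \eqref{e:goal}. One run costs $\lesssim M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:regular}]
Let $w=(K(1+\Delta))^{-2}$, and let $x\in i$ and $y\in j$ be points of $\Omega$. Moving them by at most $w$ within their cells changes $\tau$ by at most $1$. Integrating $T$ over these displacements gives
\[
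g(i,j)\ge cw^{2d}\Delta^{1-d}e^{-\tau(x,y)} .
\]
So \eqref{e:H} holds with $\theta=1$ and with $\Lambda$ replaced by $K\Lambda$. Lemma \ref{l:sup} and the preceding proof use the value of $\theta$ only through \eqref{e:H}, so they apply with $\theta=1$ and $\alpha=0$.
\end{proof}

\section{Sampling the Transparent Lines of a Planar Shield}\label{s:sampler}

In this section and the next, $d=2$. Lines are oriented, and $d\ell$ is the product of the Lebesgue measures on the signed distance to the origin and on the direction $\varphi\in[0,2\pi)$. We fix a tolerance $\chi\in(0,\varepsilon p_0]$, and we let $\lesssim$ hide powers of $\log(1/\chi)$ instead of $\Lambda$. In the end, $\log(1/\chi)$ will be a constant multiple of $\Lambda$.

\begin{proposition}\label{p:sampler}
There is a sub-probability density $\nu$ on lines, which depends on the shield and on $\lesssim1$ auxiliary random variables drawn once, with the following properties.
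\begin{enumerate}
\item[(a)] Evaluating $\nu$ and drawing from $\nu$ cost $\lesssim1$, where a draw may return no line. Moreover, $\nu\gtrsim1$ on the lines that meet $\Omega$.
\item[(b)] There is a deterministic $A$, with $1\le A\lesssim1$, for which the following holds with probability at least $0.99$. Let $\cN$ be the set of lines $\ell$ on which
\begin{equation}\label{e:square}
e^{-\tau(x,y)}\le A\,\nu(\ell)^2g(i,j)
\end{equation}
fails for some cells $i,j\subset\Omega$ and some $x\in\ell\cap i$, $y\in\ell\cap j$. Then $\cN$ has measure at most $\chi$.
\end{enumerate}
\end{proposition}

The square in \eqref{e:square} is the origin of the square-root law.

\subsection{Decomposition into scales}

We use two charts, $(t,y)=(x_1,x_2)$ and $(t,y)=(x_2,x_1)$. Almost every line is, in one of them, a graph $\ell(t)=a+bt$ with $|b|<1$. For each orientation, $d\ell=(1+b^2)^{-3/2}da\,db$. A \emph{strip} is an interval $[m-\frac12,m+\frac12)$ of abscissas, where $m$ is an integer with $|m|\le R$. If such a graph meets $\Omega$, then $|\ell(t)|\le Y:=3R+2$ on every strip.

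Let $w_k=2^{-k}$, and let $\lambda_k(t,y)$ be the average of $\lambda(t,\cdot)$ over $[y-w_k,y+w_k]$. It is Lipschitz in $y$ with constant $\lambda_+/(2w_k)$. For an integer $J\ge1$, set
\[
f_k=\lambda_k-\lambda_{k+1}\quad(0\le k<J),\qquad f_J=\lambda_J-\lambda,\qquad\delta=\frac1{(J+1)(2R+1)} .
\]
Then $|f_k|\le\lambda_+$, and for $k<J$ the function $f_k$ is Lipschitz in $y$ with constant $2\lambda_+/w_k$. A line that meets $\Omega$ is \emph{$k$-exceptional} if $\int_If_k(t,\ell(t))\,dt>\delta$ for some strip $I$.

\begin{lemma}\label{l:xray}
Let $0\le k\le J$, let $I$ be an interval, and let $P$ be a Borel set of pairs $(a,b)$. Let $U\subset I\times\R$ be a Borel set containing all points $(t,a+bt+u)$ with $t\in I$, $(a,b)\in P$ and $|u|\le w_k$. Then
\[
\int_P\Big(\int_If_k(t,a+bt)\,dt\Big)^2da\,db\le Cw_k|U| .
\]
\end{lemma}

\begin{proof}
We may assume that $|U|<\infty$. Let $f$ be defined like $f_k$, with $\lambda\one_U$ in place of $\lambda$. This replacement does not change the left-hand side. We have $\hat f(\zeta_1,\zeta_2)=m(\zeta_2)\widehat{\lambda\one_U}(\zeta_1,\zeta_2)$, with $|m(\zeta)|\le C\min(1,w_k|\zeta|)$, and so $|m(\zeta)|^2\le Cw_k|\zeta|$.

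The Fourier transform of $a\mapsto\int f(t,a+bt)\,dt$ is $\zeta\mapsto\hat f(-b\zeta,\zeta)$. By Plancherel's theorem, the integral of its square over all $(a,b)\in\R^2$ equals
\[
\frac1{2\pi}\iint|\hat f(-b\zeta,\zeta)|^2d\zeta\,db=\frac1{2\pi}\iint\frac{|\hat f(\zeta_1,\zeta_2)|^2}{|\zeta_2|}\,d\zeta_1d\zeta_2\le Cw_k\|\lambda\one_U\|_2^2 .\qedhere
\]
\end{proof}

By this lemma and Chebyshev's inequality, the $J$-exceptional lines have measure at most $CR^22^{-J}\delta^{-2}$. We fix $J=\lceil C\log(1/\chi)\rceil$ so that this is at most $\chi/200$.

\subsection{Following a line from one of its points}

Fix $k<J$ and a \emph{seed} $(t_0,y_0)$, with $t_0$ in a strip $I$. For $0\le r\le k$, let $I_r$ be the dyadic subinterval of $I$ of length $2^{-r}$ that contains $t_0$, and let
\[
\cA_r(b)=2^r\int_{I_r}f_k\big(t,y_0+b(t-t_0)\big)\,dt .
\]
Let $h$ be the largest power of two not exceeding $\min(1,\delta/(20\lambda_+))$. Let $\mathcal S_r$ be the partition of $[-1,1)$ into dyadic intervals of length $h2^{r-k}$. By the Lipschitz bound, $\cA_r$ varies by at most $2\lambda_+h\le\delta/10$ on each interval of $\mathcal S_r$.

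The auxiliary variables are independent. They consist of $K_1$ offsets, uniform on $[0,1)$, and $K_2$ pairs $(U_l,V_l)$, uniform on $[0,1]\times[-1,1]$. To \emph{test} an interval of $\mathcal S_r$ with midpoint $b$, we estimate $\cA_r(b)$ by the average over $l$ of
\[
\lambda(t_l,y_l+w_kV_l)-\lambda(t_l,y_l+w_{k+1}V_l),
\]
where $t_l=\inf I_r+2^{-r}U_l$ and $y_l=y_0+b(t_l-t_0)$. The interval \emph{passes} if the estimate is at least $3\delta/10$.

We call a test \emph{correct} if its estimation error is at most $\delta/10$. By Hoeffding's inequality, a given test is incorrect with probability at most $2\exp(-K_2\delta^2/(200\lambda_+^2))$. A correct test has two properties:
\begin{itemize}
\item if $\cA_r\ge\delta/2$ somewhere on the interval, then the interval passes;
\item if the interval passes, then $\cA_r\ge\delta/10$ everywhere on it.
\end{itemize}

\begin{algorithm}\label{a:search}
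Search at scale $k$ from a given seed, with a cap $K_0$.
\begin{itemize}
\item Test all intervals of $\mathcal S_k$.
\item For $r=k-1,\dots,0$, test the two halves of each interval of $\mathcal S_{r+1}$ that has passed.
\item As soon as more than $K_0$ intervals pass at one level, stop and return the empty list. Otherwise, return the intervals of $\mathcal S_0$ that have passed.
\end{itemize}
\end{algorithm}

If all tests are correct, the number of intervals that pass at level $r$ is at most
\[
n_r(t_0,y_0):=\frac{|\{b\in[-1,1]:\cA_r(b)\ge\delta/10\}|}{h2^{r-k}} .
\]
This number can be huge at some seeds. The next lemma shows that it is small on average along \emph{every} line.

\begin{lemma}\label{l:few}
For every line $\ell$ with slope $b_0\in[-1,1]$, every strip $I$ and all $r\le k<J$,
\[
\int_In_r(t_0,\ell(t_0))\,dt_0\le\frac{CJ}{h\delta^2} .
\]
\end{lemma}

\begin{proof}
Write $w=w_k$ and $\rho=2^{-r}$, and fix a dyadic interval $I'\subset I$ of length $\rho$. Consider the pairs $(t_0,b)\in I'\times[-1,1]$ for which $\cA_r(b)\ge\delta/10$ at the seed $(t_0,\ell(t_0))$. Those with $|b-b_0|\le w/\rho$ have measure at most $2w$. The others fall into at most $J$ classes $\gamma<|b-b_0|\le2\gamma$, where $\gamma\in[w/\rho,1]$ is a power of two.

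On one class, the map $(t_0,b)\mapsto(a,b)=(\ell(t_0)-bt_0,b)$ is injective, and its Jacobian exceeds $\gamma$ in absolute value. Above $I'$, the corresponding lines stay within vertical distance $2\gamma\rho$ of $\ell$. Lemma \ref{l:xray} therefore applies with $|U|\le6\gamma\rho^2$. On each of these lines, the integral of $f_k$ over $I'$ is at least $\rho\delta/10$. Hence the image of the class has measure at most $Cw\gamma/\delta^2$, and the class itself has measure at most $Cw/\delta^2$.

Summing over the classes and dividing by $hw/\rho$ gives $\int_{I'}n_r\,dt_0\le CJ\rho/(h\delta^2)$. It remains to sum over $I'$.
\end{proof}

\subsection{Proof of Proposition \ref{p:sampler}}

\emph{The sampler.} With probability $1/2$, return a uniform line among those that meet $\Omega$. Otherwise, choose uniformly and independently a chart, an orientation, a strip $I$, a scale $k<J$, one of the $K_1$ offsets, an ordinate $y_0\in[-Y,Y]$ and a rank in $\{1,\dots,K_0\}$. Let $t_0$ be $\inf I$ plus the offset, and run Algorithm \ref{a:search} from $(t_0,y_0)$. If the list has an interval at the chosen rank, draw a uniform slope in it and return the line through the seed with that slope.

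Given the auxiliary variables, the search is deterministic. The map $(y_0,b)\mapsto(a,b)$ has Jacobian one. So the density $\nu(\ell)$ is an explicit finite sum, which is computed by running the search from $(t_0,\ell(t_0))$ for every chart, strip, scale and offset. This proves (a), provided that $K_0,K_1,K_2\lesssim1$. If $\ell$ meets $\Omega$ and one of these searches at scale $k$ returns an interval containing the slope of $\ell$, then
\begin{equation}\label{e:found}
\nu(\ell)\gtrsim1/w_k ,
\end{equation}
because that interval has length $hw_k$.

\emph{Exceptional lines are found.} Let $\ell$ have slope $b_0$ and be $k$-exceptional on the strip $I$, with $k<J$. Consider the $t_0\in I$ for which $\cA_r(b_0)<\delta/2$ for some $r\le k$, at the seed $(t_0,\ell(t_0))$. They form a disjoint union of dyadic intervals, on each of which $f_k(t,\ell(t))$ has average below $\delta/2$. The rest of $I$ thus carries an integral above $\delta/2$, and so has measure at least $\delta/(2\lambda_+)$.

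Take $K_0=\lceil CJ^2/(h\delta^3)\rceil$ with $C$ large. By Lemma \ref{l:few}, the $t_0$ with $\max_rn_r(t_0,\ell(t_0))>K_0$ have measure at most $\delta/(4\lambda_+)$. There remains a deterministic set of abscissas, of measure at least $\delta/(4\lambda_+)$, from which a search with correct tests returns the interval containing $b_0$.

There are at most $2^{J+2}/h$ possible tests for one seed and one scale, and the offsets are independent of the pairs $(U_l,V_l)$. For our fixed line, \eqref{e:found} therefore fails with probability at most
\[
\exp\Big(-\frac{K_1\delta}{4\lambda_+}\Big)+\frac{2^{J+3}}h\exp\Big(-\frac{K_2\delta^2}{200\lambda_+^2}\Big).
\]
Call a line \emph{bad} if it is $J$-exceptional, or if \eqref{e:found} fails for the largest $k$ at which it is exceptional. The lines that meet $\Omega$ have measure at most $CR$. By Fubini's theorem, we can choose $K_1,K_2\lesssim1$ so that the bad lines have expected measure at most $\chi/100$. With probability at least $0.99$, their measure is at most $\chi$.

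\emph{The other lines satisfy \eqref{e:square}.} Let $\ell(t)=a+bt$ meet $\Omega$ and not be bad. Let $k_*\le J$ be one plus the largest $k$ at which $\ell$ is exceptional, with $k_*=0$ if there is none, and let $w=w_{k_*}$. Then $\nu(\ell)\gtrsim1/w$.

Take points $x\in\ell\cap i$ and $\tilde x\in\ell\cap j$. Let $V$ be the smallest interval made of strips that contains both their abscissas. Since $\lambda_{k_*}-\lambda=\sum_{k=k_*}^Jf_k$, the choice of $\delta$ gives
\[
\int_V\lambda_{k_*}(t,\ell(t))\,dt\le\int_V\lambda(t,\ell(t))\,dt+1 .
\]
Consider the lines $\ell_{u,v}(t)=\ell(t)+u+vt$, with $|u|\le w$ and $|v|\le w/(R+1)^2$. Let $\tau_{u,v}$ be the optical length of $\ell_{u,v}$ above $V$. For each $v$, the average of $\tau_{u,v}$ over $u$ is
\[
\sqrt{1+(b+v)^2}\int_V\lambda_{k_*}(t,\ell(t)+vt)\,dt\le\tau(x,\tilde x)+C ,
\]
by the previous display and the Lipschitz bound on $\lambda_{k_*}$. Jensen's inequality yields
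\[
\iint e^{-\tau_{u,v}}\,du\,dv\ge cw^2R^{-2}e^{-\tau(x,\tilde x)} .
\]
Let $x'$ and $\tilde x'$ be the points of $\ell_{u,v}$ with abscissas $t_1$ and $t_2$, which range over the strips of $x$ and $\tilde x$ respectively. Then $dx'd\tilde x'=|t_1-t_2|\,dt_1dt_2\,du\,dv$ and $|x'-\tilde x'|\le3|t_1-t_2|$. Hence
\[
T(x',\tilde x')\,dx'd\tilde x'\ge c\,e^{-\tau_{u,v}}\,dt_1dt_2\,du\,dv .
\]
The points $x'$ and $\tilde x'$ lie in cells within distance $10$ of $i$ and $j$. Integrating, we obtain $w^2e^{-\tau(x,\tilde x)}\lesssim g(i,j)$. Since $\nu(\ell)\gtrsim1/w$, this is \eqref{e:square}. \qed

\section{An Interacting-Particle Method on Lines}\label{s:lines}

We now take the extended source in the plane, and we set $\beta=1-\alpha=\theta+\alpha$. The geometric mean of \eqref{e:H} and \eqref{e:square} gives
\begin{equation}\label{e:mean}
e^{-\tau(x,y)}\lesssim\nu(\ell)\,g(i,j)^\beta\qquad(\ell\notin\cN,\ x\in\ell\cap i,\ y\in\ell\cap j).
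\end{equation}
We shall draw each flight from $\nu$, and attach it to an earlier flight at their crossing point. The weight of a crossing is the inverse of $s(\ell,\ell')$, the absolute value of the sine of the angle between the two lines. Small angles thus need some care.

We use two elementary changes of variables. First, a point of the plane and a direction determine a line and a point on it, and area times $d\varphi$ becomes $d\ell$ times length. Second, the lines $\ell$ that cross a fixed line $\ell'$ are described by the crossing point $x\in\ell'$ and by $\varphi$, and $d\ell=s(\ell,\ell')\,dx\,d\varphi$.

\subsection{Crossings at small angles}

For cells $j,k\subset\Omega$, set
\[
F_{k,j}(\ell)=\int_\ell v_k(y)\sup_{x\in\ell\cap j}e^{-\tau(x,y)}\,dy ,
\]
with $F_{k,j}(\ell)=0$ if $\ell$ misses $j$.

\begin{lemma}\label{l:cross}
We have $F_{k,j}\lesssim g(j,k)^\theta$. Moreover, for every line $\ell'$,
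\[
\int_{\{\ell\text{ crosses }\ell'\text{ in }j\}}\frac{F_{k,j}(\ell)}{s(\ell,\ell')}\,d\ell\lesssim g(j,k)^\beta .
\]
\end{lemma}

\begin{proof}
By \eqref{e:H} and Lemmas \ref{l:sup} and \ref{l:green}(a), $F_{k,j}\lesssim\sum_ig(j,i)^\theta g(i,k)^\theta\lesssim g(j,k)^\theta$.

Let $j^+$ be the union of $j$ and its eight neighbors. A line that meets $j$ has length at least $1$ in $j^+$, so
\[
F_{k,j}(\ell)\le C\int_{\ell\cap j^+}\int_\ell v_k(y)e^{-\tau(x,y)}\,dy\,dx .
\]
The first change of variables, the identity $u_k=Tv_k$ and \eqref{e:L1} give $\int F_{k,j}\,d\ell\le C\int_{j^+}u_k\lesssim g(j,k)$.

For $\gamma>0$, the lines with $s\le\gamma$ contribute at most $C\gamma\sup F_{k,j}$ to the integral in the statement, by the second change of variables. The others contribute at most $\gamma^{-1}\int F_{k,j}\,d\ell$. We conclude with $\gamma=g(j,k)^\alpha$.
\end{proof}

\begin{lemma}\label{l:bias}
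Let $0<\eta\le1$, and regard $\cN$ as fixed. Consider the event that the particle reaches $D$ without leaving $\Omega$ and that, on the way, it either flies along a line of $\cN$ or scatters through an angle with $s<\eta$. Its probability is $\lesssim|\cN|+\eta p^\beta$.
\end{lemma}

\begin{proof}
Before the particle leaves $\Omega$, its flights start with intensity $v_0(x)\,dx\,d\varphi/(2\pi)$, and $v_0\le C$. The mean number of these flights on lines of $\cN$ is thus at most $CR|\cN|$.

Let $\omega$ be the unit vector of angle $\varphi$, and set
\[
\psi(x,\varphi)=\int_0^\infty v_0(x-r\omega)e^{-\tau(x,x-r\omega)}dr,\quad
\psi^*(x,\varphi)=\int_0^\infty v_D(x+r\omega)e^{-\tau(x,x+r\omega)}dr .
\]
Scatterings at $x\in\Omega$ with incoming direction $\varphi$ have intensity $\sigma(x)\psi(x,\varphi)\,dx\,d\varphi/(2\pi)$. A particle emitted at $x$ in direction $\varphi'$ reaches $D$ without leaving $\Omega$ with probability at most $\lambda_+\psi^*(x,\varphi')$. The small-angle scatterings in the cell $j$ therefore contribute at most
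\[
C\int_j\iint_{|\sin(\varphi-\varphi')|<\eta}\psi(x,\varphi)\,\psi^*(x,\varphi')\,d\varphi\,d\varphi'\,dx .
\]
On $j$, Lemma \ref{l:cross} gives $\psi\lesssim g(0,j)^\theta$ and $\psi^*\lesssim g(j,D)^\theta$. The angular averages of $\psi$ and $\psi^*$ are $u_0$ and $u_D$. We bound one factor pointwise and integrate the other by \eqref{e:L1}. The contribution of $j$ is then
\[
\lesssim\eta\min\big(g(0,j)^\theta g(j,D),\ g(0,j)g(j,D)^\theta\big)\le\eta\big(g(0,j)g(j,D)\big)^\beta\lesssim\eta p^\beta .\qedhere
\]
\end{proof}

Since $p^\beta\le p\,p_0^{-\alpha}$, we can fix $\eta=\varepsilon p_0^\alpha/A_0$, with $1\le A_0\lesssim1$, so that the small angles contribute at most $\varepsilon p/8$.

\subsection{Description of the method}

A \emph{beam} $z=(\ell,j,y)$ is the part of the line $\ell$ that lies in the cell $j\subset\Omega$ after the point $y$, where $y$ is in the closure of $\ell\cap j$. Its length is $|z|$. Suppose that $x\in\ell$ and that the forward half-line of $\ell$ from $x$ meets $j$. We then let $y_j$ be the point where this half-line enters $j$, with $y_j=x$ if $x\in j$, and we write $z_j(x,\ell)=(\ell,j,y_j)$.

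The state space consists of the beams and of a symbol $*$ for the source. From now on, $|f|_j$ also denotes the supremum of $f$ over the beams of the cell $j$. For a line $\ell$ and a cell $i$, we define a function $\Gamma_{\ell,i}$ on the state space as follows.
\begin{itemize}
\item If $z=(\ell',i,y)$, the lines $\ell$ and $\ell'$ cross in $i$, and $s=s(\ell,\ell')\ge\eta$, then $\Gamma_{\ell,i}(z)$ is the power of two in $[1/s,2/s)$.
\item $\Gamma_{\ell,0}(*)$ is the length of $\ell$ in the cell $0$.
\item In all other cases the value is zero.
\end{itemize}

\begin{algorithm}\label{a:lines}
The inputs are the density $\nu$ and a number $M$ of draws.
\begin{itemize}
\item Set $\xi_0=\delta_*$.
\item For $n=0,\dots,n_0-1$, start from $\xi_{n+1}=0$. For each pair $(i,j)$ of cells of $\Omega$ with $i\ne D$, repeat $M$ times:
\begin{itemize}
\item Draw $\ell$ from $\nu$ and compute $S=\xi_n(\Gamma_{\ell,i})$. If there is no line, or if $S=0$, this draw produces nothing.
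\item Select an atom $z$ of $\xi_n$ with probability $\xi_n(\{z\})\Gamma_{\ell,i}(z)/S$.
\item If $z=*$, draw $x$ uniformly on the part of $\ell$ in the cell $0$, and set $V=1$.
\item If $z=(\ell',i,y)$, let $x$ be the crossing point of $\ell$ and $\ell'$. Set $V=0$ if $x$ is not on the beam $z$, and otherwise
\[
V=\frac{\sigma(x)\,\Theta(y,x)}{s(\ell,\ell')\,\Gamma_{\ell,i}(z)} .
\]
\item If $z_j(x,\ell)$ is defined, add it to $\xi_{n+1}$ with weight $SV\Theta(x,y_j)/(2\pi M\nu(\ell))$.
\end{itemize}
\item For each atom $z=(\ell,D,y)$ of $\xi_1,\dots,\xi_{n_0}$, draw $x$ uniformly on $z$ and multiply the weight of $z$ by $|z|\lambda(x)\Theta(y,x)$. Return the sum $Z$ of these products.
\end{itemize}
\end{algorithm}

The sum $S$ and the selection of $z$ do not require a scan of all atoms. We encode each beam of the cell $i$ by three numbers: its direction, and the positions along the boundary of $i$ of the two endpoints of its full chord. Almost surely, two chords cross if and only if their endpoints alternate. Thus $\Gamma_{\ell,i}$ is constant on each of $O(\log(2/\eta))$ disjoint boxes in these coordinates, and vanishes on the other beams.

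A three-dimensional range tree on $m$ points is built in $O(m\log^2m)$ operations, and it decomposes the points in any box into $O(\log^3m)$ subtrees \cite[Chapter 5]{dB}. We store the total weight of each subtree, which allows both summation and sampling. Hence one run of Algorithm \ref{a:lines} costs $\lesssim M$, as long as $\log M\lesssim1$.

\subsection{Proof of Theorem \ref{t:ext}(i)}

We condition on the auxiliary variables and assume that $|\cN|\le\chi$. We first study a modified algorithm that discards every draw with $\ell\in\cN$.

\emph{The mean.} Let $Hf(x,\ell)=\sum_je^{-\tau(x,y_j)}f(z_j(x,\ell))$, where the sum runs over the cells for which $z_j(x,\ell)$ is defined. In the conditional mean of a draw, the factors $\nu(\ell)$ and $S$ cancel. We obtain $\E[\xi_{n+1}(f)\mid\mathcal F_n]=\xi_n(Qf)$, where
\[
Qf(*)=\frac1{2\pi}\int_{\ell\notin\cN}\int_{\ell}\one_0(x)\,Hf(x,\ell)\,dx\,d\ell
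\]
and, for a beam $z=(\ell',i,y)$,
\[
Qf(z)=\frac{\one_{\{i\ne D\}}}{2\pi}\int\sigma(x)e^{-\tau(y,x)}Hf(x,\ell)\,\frac{d\ell}{s(\ell,\ell')} .
\]
The last integral runs over the lines $\ell\notin\cN$ that cross $z$, at a point $x$, with $s(\ell,\ell')\ge\eta$. By the two changes of variables, $Q$ describes one emission and one flight of the physical particle, with small angles and lines of $\cN$ forbidden.

Let $f_D(z)=\int_z\lambda(x)e^{-\tau(y,x)}dx$ for $z=(\ell,D,y)$, and let $f_D=0$ on the other states. Then $\E Z=\sum_{n=1}^{n_0}Q^nf_D(*)$. This is the probability of the event defining $p'$, after removal of the event in Lemma \ref{l:bias}. So the first part of \eqref{e:goal} holds if $CR\chi\le\varepsilon p_0/8$. Since $f_D(z)\ge c|z|$ for the beams of $D$, we also have
\begin{equation}\label{e:Z}
Z\le C\sum_{n=1}^{n_0}\xi_n(f_D).
\end{equation}

\emph{The covariance.} We decompose $Q$ according to the label $a=(\ell,i,j)$. Here $\ell\notin\cN$ is the new line, $i$ is the cell of $x$, and $j$ is the cell of the new beam. The measure $\pi$ is $d\ell$ times the counting measure. We have $V\le C$. By \eqref{e:ratio}, the sum over all draws of $\E[W^2hf\mid\mathcal F_n]$ is therefore at most
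\[
\frac CM\sum_{i,j}\int_{\ell\notin\cN}\xi_n(Q_{\ell,i,j}h)\,\xi_n(\Gamma_{\ell,i})\,|f|_j\,\frac{\sup_{x\in\ell\cap i,\,y\in\ell\cap j}e^{-\tau(x,y)}}{\nu(\ell)}\,d\ell .
\]
By \eqref{e:mean}, Lemma \ref{l:moment} applies with $\Gamma_a=\Gamma_{\ell,i}$ and
\begin{equation}\label{e:b}
b_{\ell,i,j}(f)\lesssim M^{-1}g(i,j)^\beta|f|_j .
\end{equation}

\emph{Three bounds on the iterates of $Q$.} For all $n\ge0$, all lines $\ell$ and all cells $j,k\subset\Omega$, we claim that
\begin{align}
Q^n\Gamma_{\ell,k}(*)&\lesssim g(0,k)^\beta,\label{e:q1}\\
|Q^nf_D|_j&\lesssim g(j,D)^\beta,\label{e:q2}\\
|Q^n\Gamma_{\ell,k}|_j&\lesssim\eta^{-1}g(j,k)^\beta.\label{e:q3}
\end{align}
For $n=0$, these follow from the definitions and from $g(k,k)\ge c$. Let $n\ge1$.

The $n$th flight starts with intensity at most $v_0(x)\,dx\,d\varphi/(2\pi)$. Hence $Q^n\Gamma_{\ell,k}(*)$ is at most $C$ times the integral of $F_{0,k}(\ell')/s(\ell,\ell')$ over the lines $\ell'$ that cross $\ell$ in $k$. Lemma \ref{l:cross} gives \eqref{e:q1}.

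Next, for $x\in\ell'\cap j$, the number $H(Q^{n-1}f_D)(x,\ell')$ is at most the probability that a particle emitted at $x$ along $\ell'$ reaches $D$ without leaving $\Omega$. It is thus at most $\lambda_+F_{D,j}(\ell')$. The formula for $Q$ and Lemma \ref{l:cross} give \eqref{e:q2}.

For \eqref{e:q3}, let $\Psi(x)$ be the average of $H\Gamma_{\ell,k}(x,\ell')$ over the directions of the lines $\ell'$ through $x\in\Omega$. The integral of $1/|\sin\varphi|$ over $\{|\sin\varphi|\ge\eta\}$ is at most $C\log(2/\eta)\lesssim1$. So \eqref{e:H} gives $|\Psi|_i\lesssim g(i,k)^\theta$. Dropping the restrictions in $Q$, we get
\[
|Q^n\Gamma_{\ell,k}|_j\le C\,|(T\sigma\one_\Omega)^{n-1}\Psi|_j\le C|\Psi|_j+C\sum_i|\Psi|_i\,|u_i|_j\lesssim g(j,k)^\theta ,
\]
by Lemmas \ref{l:sup} and \ref{l:green}(a). Finally, $g^\theta\le p_0^{-\alpha}g^\beta\le\eta^{-1}g^\beta$.

\emph{The second moment.} Let $A_1\lesssim1$ be the implicit factor in \eqref{e:q1}. We show by induction on $n\le n_0$ that
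\[
N_n(\Gamma_{\ell,k})\le2A_1\,g(0,k)^\beta\quad\text{for all }\ell\text{ and }k .
\]
If this holds at all earlier times, then Lemma \ref{l:moment}, \eqref{e:b}, \eqref{e:q1}, \eqref{e:q3} and Lemma \ref{l:green}(a) give
\[
N_n(\Gamma_{\ell,k})\le A_1g(0,k)^\beta+2A_1\frac{A_2}{M\eta}\,g(0,k)^\beta ,
\]
where $1\le A_2\lesssim1$ depends neither on $n$ nor on $M$. The induction closes with $M=\lceil2A_2/\eta\rceil$, which satisfies $p_0^{-\alpha}\le M\lesssim\varepsilon^{-1}p_0^{-\alpha}$.

We apply Lemma \ref{l:moment} once more, now with \eqref{e:q2}. By Lemma \ref{l:green}(a) and (b),
\[
N_n(f_D)\lesssim p+M^{-1}g(0,D)^\beta\lesssim p+p_0^\alpha\,p^{1-\alpha}\le2p .
\]
Thus $\E\xi_n(f_D)^2\lesssim p^2$, and \eqref{e:Z} gives the second part of \eqref{e:goal}.

\emph{Return to the actual algorithm.} The method draws the auxiliary variables once, and averages $\lesssim\varepsilon^{-2}$ runs of Algorithm \ref{a:lines}. Its cost and its number of draws from $\nu$ are $\lesssim\varepsilon^{-3}p_0^{-\alpha}$.

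On $\cN$, the failure of \eqref{e:square} forces $\nu\le p_0^{-1/2}$. So the probability that some draw falls in $\cN$ is $\lesssim\varepsilon^{-3}p_0^{-1}\chi$. Take $\chi=e^{-C_3\Lambda}$. This probability is then at most $C(C_3\Lambda)^Ce^{-(C_3-3)\Lambda}$, where $C$ does not depend on $C_3$. For a large constant $C_3$, it is at most $0.01$, and the condition $CR\chi\le\varepsilon p_0/8$ holds as well. The method therefore succeeds with probability at least $0.9-0.01-0.01>3/4$. \qed

\section{Lower Bounds and Discussion}\label{s:lower}

\subsection{Local queries}

We prove the lower bounds for a larger class of methods. A \emph{local query} is an experiment, chosen from the earlier answers, together with a finite measure $m$ on $\R^d$ that has the following property. If two shields coincide outside a Borel set $W$, then the two laws of the answer are at total variation distance at most $m(W)$. The query is charged $m(\R^d)$. Here are three examples.

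\begin{enumerate}
\item Reading the material at $x$ is local, with $m=\delta_x$.
\item Simulating a flight along a given ray, together with the outcome of the collision, is local. The measure is $\lambda_+e^{-\lambda_-r}dr$ along the ray. Indeed, generate tentative collisions at rate $\lambda_+$, with the same uniform marks for both shields. The outcomes agree unless the particle reaches a tentative collision in $W$.
\item The Hastings-Metropolis acceptance test of \cite{BBL} between two trajectories is local. The measure has a unit mass at each collision point, plus $2\lambda_+$ times the length along both trajectories. If no collision point is in $W$, only the optical lengths change in the four densities of the acceptance ratio. Its logarithm thus changes by at most $m(W)$, and $u\mapsto\min(1,e^u)$ is $1$-Lipschitz.
\end{enumerate}

\begin{proposition}\label{p:lower}
Theorems \ref{t:point}(ii) and \ref{t:ext}(ii) hold for methods that use local queries, with the number of queries replaced by the total charge. It is enough that the method be accurate on shields made of two materials: $(\lambda_+,\sigma_-)$, and one admissible material with collision rate $\lambda_-$.
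\end{proposition}

\begin{proof}
By Lemma \ref{l:green}, every shield satisfies $p\ge c_0|D|^{-d/2}e^{-\kappa|D|}$. Let $L$ be the largest integer with $c_0L^{-d/2}e^{-\kappa L}\ge p_0$, and take $D=(L,0,\dots,0)$. Then $p\ge p_0$ for every shield. As $p_0\to0$, we have $L\to\infty$, $L\le C\log(1/p_0)$ and
\begin{equation}\label{e:L}
e^{(\kappa-\lambda_-)L}=e^{2\alpha\kappa L}\ge c(\log1/p_0)^{-C}p_0^{-2\alpha}.
\end{equation}
The homogeneous shield $(\lambda_+,\sigma_-)$ has $p\le C_4e^{-\kappa L}$. We shall fill a random set $W$ with the second material, in such a way that $p\ge4C_4e^{-\kappa L}$.

For the point source, $W$ is an open cone with apex $0$ and half-angle $w\le1/(8L)$. Its axis is uniform among the directions within angle $1/(8L)$ of the first coordinate axis. Every ray of the cone crosses $D$ from one face to the opposite one. The first flight alone gives $p\ge cw^{d-1}e^{-\lambda_-L}$. We take $w^{d-1}=Ce^{-(\kappa-\lambda_-)L}$, which is allowed for small $p_0$. Then
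\begin{equation}\label{e:cone}
\sup_x\P(x\in W)\le C(Lw)^{d-1}\le CL^{d-1}e^{-(\kappa-\lambda_-)L}.
\end{equation}

For the extended source, $W$ is a cylinder of radius $w\le1/4$, parallel to the first coordinate axis. Its transverse position is uniform in the ball of radius $1/4$ centered at $0$. Consider a particle born within $w/2$ of the axis of $W$, and emitted toward $D$ within angle $w/(4L)$ of that axis. Its ray stays in $W$ until it has crossed $D$. Thus $p\ge cw^{d-1}(w/L)^{d-1}e^{-\lambda_-L}$. We take $w^{2(d-1)}=CL^{d-1}e^{-(\kappa-\lambda_-)L}$, and then
\begin{equation}\label{e:tube}
\sup_x\P(x\in W)\le Cw^{d-1}\le CL^{(d-1)/2}e^{-(\kappa-\lambda_-)L/2}.
\end{equation}

Run an accurate method on the homogeneous shield and on the modified one. Use the same internal randomness, and couple the answers optimally until they first differ. Since $\varepsilon\le1/2$, the first output is at most $\frac32C_4e^{-\kappa L}$ with probability at least $3/4$. The second is at least $2C_4e^{-\kappa L}$ with probability at least $3/4$. So the runs differ with probability at least $1/2$.

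Let $m_1,m_2,\dots$ be the measures of the queries in the homogeneous run. Their law does not depend on $W$. A union bound gives
\[
\frac12\le\E\sum_lm_l(W)\le\sup_x\P(x\in W)\ \E\sum_lm_l(\R^d).
\]
We conclude by \eqref{e:L}, \eqref{e:cone} and \eqref{e:tube}.
\end{proof}

\subsection{Discussion on the Hastings-Metropolis approach}

The method of \cite{BBL} interacts with the shield only through the three queries above. Proposition \ref{p:lower} therefore applies to it, for any number of particles and of Hastings-Metropolis iterations. It continues to apply with other perturbations and objective functions, as long as they are implemented by local queries. It does not apply to a method that is given an explicit description of the ducts.

The planar small-probability experiment of \cite{BBL} uses water with $(\lambda,\sigma)=(2,1)$ and poison with $(\lambda,\sigma)=(3,0.9)$. For these materials, $\kappa=\sqrt{8.19}\approx2.86$ exceeds $\lambda_-=2$. Over all their arrangements in our model, the optimal exponent is $2\alpha\approx0.30$ for the point source, and $\alpha\approx0.15$ for the extended source. For a single circular obstacle of radius $\lesssim1$, Proposition \ref{p:regular} gives a polylogarithmic cost.

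At the cost given in Theorem \ref{t:point}(i) for each step, one can also have a Hastings-Metropolis chain on trajectories whose acceptance rate does not deteriorate. Let the atoms of Algorithm \ref{a:cells} record their ancestors. The averaged output $\bar Z$ is then the mass of a random measure on trajectories stopped at $D$. The mean of this measure is the law of the particle, restricted to the event that defines $p'$.

As in the particle independent Metropolis-Hastings algorithm \cite{ADHo}, propose a fresh copy $\bar Z'$ together with a trajectory drawn from its normalized measure, and accept with probability $\min(1,\bar Z'/\bar Z)$. The proposal law, biased by $\bar Z$, is invariant. Under it, the trajectory follows the law of the particle conditioned on that event. The stationary acceptance rate is $\E\min(\bar Z,\bar Z')/p'$, for independent copies $\bar Z,\bar Z'$. It is at least $1-\varepsilon$, because $\bar Z$ has standard deviation at most $\varepsilon p/8$.

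\section*{Conclusion}

For monokinetic isotropic transport with rates between positive bounds, and for methods based on local queries, the worst-case cost of a shielding study is governed by the ratio $\lambda_-/\kappa$. It is polylogarithmic in $1/p$ if and only if this ratio is at least one. Below the threshold, the exponent is $1-\lambda_-/\kappa$ for a point source in dimension two or three, and half of this for the extended source in the plane.

Several questions remain open. For the extended source in dimension three, we only know that the exponent lies between $\alpha$ and $2\alpha$. Our planar argument does not carry over, because two generic lines of $\R^3$ do not cross, and because one thin plane creates many transparent directions through each of its points. Voids and energy dependence are outside our model. Finally, we have not tried to optimize the powers of $\Lambda$. They are large, and they would have to be reduced before the method on lines could compete in practice.

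\end{document}
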